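\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\half}{\tfrac12}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\push}{\mathrm{push}}

\begin{document}

\title{The Redundancy of Variable-Length Source Coding\\ with Fixed Lag Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy compression of a memoryless finite alphabet source, under an expected distortion constraint, when side information reaches the decoder with a lag of $\Delta$ samples. Codes have variable length, and the decoder may use the side information to find the end of the message. For perfect side information and unit lag, Martinian and Wornell approach the rate-distortion function $R(D)$ with linear complexity. We show that with perfect side information $n$ samples can be encoded in $nR(D)+\half\log\Delta+O(1)$ expected bits, uniformly in $1\le\Delta\le n$, using $O(n)$ word operations and a table with $2^{O(\Delta)}$ entries. The total redundancy at any fixed lag is therefore bounded. If $\Dmin<D<\Dmax$ and $R$ is not affine on $[D,\Dmax]$, this length is optimal up to the constant. Under the same condition, the optimal redundancy for arbitrary memoryless finite alphabet side information is $\half\log\Delta+\frac{\kappa}{2}\log(n/\Delta)+O(1)$, where $\kappa\in[0,1]$ has a single-letter formula.
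\end{abstract}

\section{Introduction}

A controller that acts on a compressed forecast usually finds out later what really happened. This late knowledge is known as feedforward \cite{WM,Pradhan,VP}. For a memoryless source it leaves the rate-distortion function unchanged, even when it is replaced by other delayed side information \cite{SP}. It does make coding simpler. Martinian and Wornell \cite{MW} showed that, if each sample is revealed exactly and one step late, a variable-length scheme of linear complexity approaches $R(D)$ for every finite alphabet source. Their analysis gives $nR(D)+o(n)$ bits, and they asked what happens with other lags and with imperfect side information. We determine the $o(n)$ term, called the redundancy, to within a constant in both settings.

A guessing game shows what is at stake. A player must call $n$ fair coin tosses and wants to be right on $89\%$ of them on average. An adviser who knows the tosses prepares a tape of advice, and the player pays for each bit she reads. About $n/2$ bits are needed. If she never sees the tosses, she must pay $\half\log n$ bits beyond the Shannon limit. We show that if she sees each toss $\Delta$ calls later, the surcharge is $\half\log\Delta$, however long the game lasts. If the report of each toss is wrong with a fixed positive probability, however small, the surcharge returns to $\half\log n$. All three statements hold up to additive constants.

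In general, suppose that $\Dmin<D<\Dmax$ and that $R$ is not affine on $[D,\Dmax]$. Our main result is that the least expected message length at expected distortion $D$ is
\begin{equation}\label{eq:main}
nR(D)+\frac12\log\Delta+\frac{\kappa}{2}\log\frac n\Delta+O(1),
\qquad 1\le\Delta\le n,
\end{equation}
where the $O(1)$ term is bounded uniformly in $n$ and $\Delta$. The coefficient $\kappa$, defined in \eqref{eq:kappa}, is zero for perfect side information. Whenever $\kappa=0$, the length \eqref{eq:main} is attained with $O(n)$ word operations and a table with $2^{O(\Delta)}$ entries. The upper bound does not need the condition that $R$ is not affine. Throughout, the decoder may use its side information to decide where the message ends, as in zero-error source coding with side information \cite{AO}. Our savings rely on this convention.

The closest earlier scheme after \cite{MW} is that of Shayevitz \cite{Shay}, whose encoder runs a dynamical system backwards. It also has unit lag and a first-order guarantee. For binary fixed-length codes with unit lag and worst-case distortion, Cooper and Ellis \cite{CE} come within a factor $O(\sqrt{\log\log n})$ of the sphere-covering bound. That bound is itself $\half\log n+O(1)$ bits above $nR(D)$. Without side information, logarithmic redundancy goes back to \cite{ZYW}. Recent work gives one-shot bounds that are tight to a constant \cite{FHAL} and the exact coefficient of $\log n$ \cite{Fan}. These results concern the endpoint $\Delta=n$ of \eqref{eq:main}. We know of no earlier result giving bounded redundancy with feedforward for general finite alphabet sources, or its dependence on the lag or on the side information.

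Several of our tools are borrowed. The encoder is a form of bits-back coding with asymmetric numeral systems \cite{Duda,TBB}, interleaved sample by sample as in \cite{TM}. The last few samples are coded with the Poisson functional representation \cite{LE}, with codeword lengths chosen from the arrival times as in \cite{FHAL}. The converse adapts a change of measure and anti-concentration argument used without side information in \cite{Fan}. The new steps are to taper the precision, to splice a short classical code into the delayed recursion, to show that the encoder needs only $O(1)$ start-up bits, and to carry the converse over to adaptive decoders.

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:ex1} and~\ref{sec:ex2} illustrate the coding idea and the coefficient $\kappa$. Section~\ref{sec:general} gives the general scheme and its analysis, and Section~\ref{sec:conc} lists what remains open. The converse is proved in the appendix.

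\section{Problem Description}\label{sec:problem}

Logarithms are binary, $x_i^j$ denotes $(x_i,\dots,x_j)$, and $|b|$ is the length of a string $b$. The source and side information pairs $(x_i,w_i)$ are i.i.d.\ with law $p(x,w)$ on a finite set, and both marginals have full support. Reconstructions $y_i$ lie in a finite alphabet $\Y$, and the distortion $d(x,y)$ is finite and nonnegative. Put $\Dmin=E[\min_y d(x,y)]$ and $\Dmax=\min_y E[d(x,y)]$. Constants, written $C$ or $O(1)$, may depend on $p$, $d$, $D$ and the test channel in use. They never depend on $n$ or $\Delta$.

The encoder maps $x_1^n$, and possibly private random bits, to a bit string $b$. The decoder is deterministic and is given a stream consisting of $b$ followed by arbitrary bits. At time $i$ it knows $w_1^{i-\Delta}$, reads finitely many further bits of the stream, and outputs $y_i$. It must behave in this way on every stream. We require that, with probability one, it has read exactly $b$ when it outputs $y_n$. Successive blocks can thus be sent with no separators. For $\Delta=n$ these are the ordinary prefix codes. The optimal redundancy is
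\[
\rho(n,\Delta)=\inf\Big\{E|b| \;:\; \tfrac1n\textstyle\sum_i E[d(x_i,y_i)]\le D\Big\}-nR(D).
\]
Time is counted in arithmetic and memory operations on words of $O(\log n)$ bits.

For a test channel $T(y|x)$, let $I(T)$ and $D(T)$ be its mutual information and expected distortion. Call $T$ \emph{observable} if the row $T(\cdot|x)$ is determined by $w$. This means that $T(\cdot|x)=T(\cdot|x')$ whenever $p(x,w)p(x',w)>0$ for some $w$, or equivalently that $T$ depends on $x$ only through the common part \cite{GK} of $x$ and $w$. For $\Dmin<D<\Dmax$, let $\kappa$ be the least $\alpha\in[0,1]$ for which some observable $T_0$ and some arbitrary $T_1$ satisfy
\begin{equation}\label{eq:kappa}
(1-\alpha)\big(D(T_0),I(T_0)\big)+\alpha\big(D(T_1),I(T_1)\big)=\big(D,R(D)\big).
\end{equation}
The value $\alpha=1$ is feasible, and the minimum exists by compactness.

We use the standard description of optimal test channels \cite{Cs}. Let $-\lambda<0$ be the slope of a line supporting $R$ at $D$. There is a positive function $c(x)$, with $-E[\log c(x)]=R(D)+\lambda D$, such that
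\begin{equation}\label{eq:dual}
r_*(x,y)=\frac{2^{-\lambda d(x,y)}}{c(x)}
\quad\text{satisfies}\quad
z(y):=\sum_x p(x)r_*(x,y)\le1\quad\text{for all }y .
\end{equation}
The channels for which $(D(T),I(T))$ lies on this line are exactly $T_q(y|x)=q(y)r_*(x,y)$, where $q$ ranges over the polytope
\[
\Q=\Big\{\text{distributions $q$ on $\Y$}:\ \sum_y q(y)r_*(x,y)=1\text{ for all }x\Big\}.
\]
Each $q\in\Q$ is the output law of $T_q$ and is supported on letters with $z(y)=1$. Conversely, any $c$ for which \eqref{eq:dual} holds and $\Q$ is nonempty describes the supporting line of slope $-\lambda$.

Our converse assumes
\begin{equation}\label{eq:nondeg}
\Dmin<D<\Dmax,\qquad R\text{ is not affine on }[D,\Dmax].
\end{equation}
Then the supporting line contains no point of rate zero with distortion at least $\Dmax$. In particular, no letter has $r_*(x,y)=1$ for all $x$, since the point mass at such a letter would belong to $\Q$.

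\section{Example: Binary Source \& Hamming Distortion}\label{sec:ex1}

This section is an informal preview. Let the source be fair bits, let $w=x$ and $\Delta=1$, and regard the message as a stack. The encoder works from $i=n$ down to $i=1$. It decompresses one Bernoulli($D$) bit $e_i$ from the top of the stack, which uses up $H_b(D)$ bits on average, where $H_b$ is the binary entropy. It then places $y_i=x_i\oplus e_i$ on the stack. The stack grows by $1-H_b(D)=R(D)$ bits per sample.

The decoder takes the top bit as $y_1$. On learning $x_1$ it computes $e_1$ and compresses it back onto the stack, which exposes $y_2$, and so on. This is the recursion of \cite{MW} with blocks of a single sample.

There are three sources of loss. First, rounding errors accumulate at a fixed precision, while a high precision costs many bits at the end of the block. We let the precision decrease as the end approaches. Second, the encoder may find too few bits on the stack. We show that it needs only $O(1)$ extra bits on average. Third, with lag $\Delta$ the last $\Delta$ bits $e_i$ are learned too late to be returned, which wastes $\Delta H_b(D)$ bits. We use a classical code for the last $O(\Delta)$ samples and pay only its redundancy.

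Some such payment is unavoidable. The ideal message length is $n+\sum_i\log\Pr(e_i)$. The decoder must stop reading without knowing the last $\Delta$ terms, whose sum has spread of order $\sqrt\Delta$, and this costs $\half\log\Delta$ bits. With noisy side information all $n$ terms are uncertain.

\section{Example: Two-Bit Source \& Partial Side Information}\label{sec:ex2}

The coefficient $\kappa$ can be fractional. Let $x$ consist of two independent fair bits, and let $w$ be the first. A reconstruction letter names one of the bits and guesses its value. A guess of the first bit costs $0$ if right and $2$ if wrong. A guess of the second costs $\log\frac65$ if right and $\log\frac{12}5$ if wrong.

With $\lambda=1$ and $c=5/8$, the corresponding values of $r_*$ are $\frac85,\frac25,\frac43,\frac23$, and $z(y)=1$ for every letter. The polytope $\Q$ has two vertices. One always guesses the first bit and has distortion $D_1=\frac25$. The other always guesses the second and has distortion $D_2=\log\frac65+\frac13$. The only observable channel $T_q$ is the first vertex. Hence, for $D_1<D<D_2$, condition \eqref{eq:nondeg} holds and $\kappa=(D-D_1)/(D_2-D_1)$. It is optimal, up to a constant, to use the classical code on a fraction $\kappa$ of the blocks and the feedforward code on the rest.

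\section{Finite Alphabet Sources \& Arbitrary Lag}\label{sec:general}

Fix a test channel $T$ with output law $q$, delete the letters with $q(y)=0$, and put $r(x,y)=T(y|x)/q(y)$. Then $\sum_xp(x)r(x,y)=1$ for each $y$. Call $y$ \emph{informative} if $r(x,y)$ is not identically $1$. If all letters are informative, the strict form of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:beta}
\beta:=\max_y\sum_xp(x)\sqrt{r(x,y)}<1 .
\end{equation}
We split the block into a head of $m=n-k$ samples and a tail of $k$ samples.

\subsection{Coding Subsystems}

\subsubsection{Stack Subsystem}

A stack is a bit string whose top is its left end. For a finite string $\sigma$, let $[\sigma]$ be the integer with binary expansion $1\sigma$, so that $|\sigma|\le\log[\sigma]<|\sigma|+1$. Let $\pi(y)=f_y/2^a$ be a distribution with integers $f_y$ and $a\ge1$. Order the letters, put $F_y=\sum_{y'<y}f_{y'}$, and let $u\in\{0,\dots,2^a-1\}$ be an \emph{offset}. We use two operations, a variant of those in \cite{Duda}.

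\begin{itemize}
\item $\pop(\pi,u)$ removes the top $2a$ bits $\sigma'$ and writes $[\sigma']=2^ah+e$ with $0\le e<2^a$. It finds $y$ and $0\le j<f_y$ with $(e+u)\bmod2^a=F_y+j$. It places on the stack the string $\sigma''$ with $[\sigma'']=f_yh+j$, and returns $y$.
\item $\push(\pi,u,y)$, for $f_y>0$, removes the shortest prefix $\sigma''$ with $[\sigma'']\ge f_y2^a$. It obtains $h$ and $j$ by dividing $[\sigma'']$ by $f_y$, recovers $e$, and places $\sigma'$ on the stack.
\end{itemize}

\begin{lemma}\label{lem:stack}
(a) Each operation removes at most $2a$ bits. It is undone by the other, which removes exactly the bits that the first one placed.

(b) On a finite stack $\sigma$ with enough bits, a pop changes $\log[\sigma]$ by $\log\pi(y)$ and a push changes it by $-\log\pi(y)$, each with error at most $2^{1-a}$.

(c) If $u$ is uniform and independent of the stack, the popped letter has law $\pi$.
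\end{lemma}

\begin{proof}
Since $2^a\le h<2^{a+1}$, the pop is a bijection from strings of $2a$ bits to pairs $(y,\sigma'')$ with $f_y2^a\le[\sigma'']<f_y2^{a+1}$. Appending a bit turns a value $s$ into $2s$ or $2s+1$. So every infinite string has exactly one prefix with value in this range, namely the shortest one with value at least $f_y2^a$, and it has at most $2a$ bits. This proves (a).

If $\tau$ is the untouched part of the stack, then $[\sigma'\tau]\in2^{|\tau|}2^a[h,h+1)$ and $[\sigma''\tau]\in2^{|\tau|}f_y[h,h+1)$. As $\log(1+1/h)\le2^{1-a}$, this proves (b). For (c), note that $(e+u)\bmod2^a$ is uniform.
\end{proof}

\subsubsection{Tapered Precision}

At head position $i$ we use the precision
\[
a_i=a_0+\lceil2\log(n-i+1)\rceil,\qquad\text{so that}\qquad\sum_i2^{-a_i}\le C .
\]
We round $q$ and the rows of $T$ to distributions $q_i$ and $T_i(\cdot|x)$ whose entries are multiples of $2^{-a_i}$. All entries are rounded down, and the leftover mass goes to one letter of the support. For a row of $T$, we choose this letter to minimize the average of $d(x,y)$, weighted by $p(x)$, over the source letters $x$ that share the row.

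It follows that $D(T_i)\le D(T)$, and that $T_i$ is observable if $T$ is. For a large constant $a_0$, the supports are unchanged and each entry changes by a factor $1+O(2^{-a_i})$. All rounding errors, including those of Lemma~\ref{lem:stack}(b), thus add up to $O(1)$ bits over the block.

\subsubsection{Tail Subsystem}

A \emph{tail code} is a classical code for $k\ge\Delta$ samples whose codewords come in two parts. It maps $x_{m+1}^n$ to letters $y_{m+1}^n$ with $r(x_i,y_i)>0$. It describes the first $\Delta$ letters by a word $c_1$ of a prefix code. It describes the rest by a word $c_2$ of a prefix code that may depend on the first $\Delta$ letters. Its \emph{excess} is
\[
Z_*=|c_1|+|c_2|-\sum_{i=m+1}^n\log r(x_i,y_i).
\]
The next lemma is a variant of known one-shot bounds \cite{LE,FHAL}, in the form that we need.

\begin{lemma}\label{lem:tail}
For every $T$ and $k\ge\Delta$ there is a random tail code, independent of the source, with $|c_1|+|c_2|\le k\log|\Y|+3$ and the following properties. Averaged over the code, the pairs $(x_i,y_i)$ are i.i.d.\ with law $p(x)T(y|x)$, and $E(Z_*-\half\log k)^+\le C$.
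\end{lemma}

\begin{proof}
In this proof $x$ and $y$ denote blocks of $k$ letters, and $q,T,r$ are extended to blocks as products. Draw independent exponential variables $\theta_y$ with rates $q(y)$, and map $x$ to the $y$ that minimizes $\theta_y/r(x,y)$. These ratios are independent exponentials with rates $T(y|x)$. So the winner has law $T(\cdot|x)$, and the minimum $S$ is a unit exponential.

Define a probability density on $(0,\infty)$ by
\[
g(\theta)=\frac1{2\sqrt k\,\theta}\,2^{-|\log\theta-kI(T)|/\sqrt k},
\]
and let $G=\sum_yg(\theta_y)$. The density of $\theta_y$ is at most $q(y)$, so $E[G]\le1$. Let $\pi(y)=g(\theta_y)/(2G)+|\Y|^{-k}/2$. Use a Shannon code for the first $\Delta$ letters under $\pi$, and a conditional Shannon code for the rest. Then $|c_1|+|c_2|\le2-\log\pi(y)$, which gives the length bound. The winner has $\theta_y=S\,r(x,y)$, so
\[
Z_*\le\half\log k+4+\log G+\log S+\frac{|\log r(x,y)-kI(T)+\log S|}{\sqrt k}.
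\]
Now $(\log G)^+\le G$ and $E|\log S|$ is finite. Also $\log r(x,y)$ is a sum of $k$ bounded i.i.d.\ terms of mean $I(T)$, so the last term has bounded expectation.
\end{proof}

\subsection{Encoder and Decoder}

Let $T$ be observable and $\Delta<k<n$. Fix a tail code and offsets $u_1,\dots,u_m$. The encoder and decoder are given in Tables~\ref{tab:enc} and~\ref{tab:dec}. The placement of the tail codeword matters. The decoder needs $c_1$ before it can return the last $\Delta$ head letters to the stack, so $c_1$ lies above them. The much longer word $c_2$ lies below and supplies the bits from which they are drawn.

\begin{table}[htb]
\caption{The Encoder.}\label{tab:enc}
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
\begin{enumerate}
\item Apply the tail code. Let the stack be $c_2$ followed by private fair bits $\xi_1\xi_2\cdots$, which are generated only when needed.
\item For $i=m$ down to $\max(1,m-\Delta+1)$, set $y_i\leftarrow\pop(T_i(\cdot|x_i),u_i)$.
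\item Place $c_1$ on the stack.
\item For $i=m$ down to $1$, perform $\push(q_i,0,y_i)$ and then, if $i>\Delta$, set $y_{i-\Delta}\leftarrow\pop(T_{i-\Delta}(\cdot|x_{i-\Delta}),u_{i-\Delta})$.
\item Let $\xi_1^L$ be the private bits that were ever removed. Send the part $b$ of the stack that lies above $\xi_{L+1}$.
\end{enumerate}
\end{minipage}}
\end{table}

\begin{table}[htb]
\caption{The Decoder. Its stack is the unread stream, with any returned bits on top.}\label{tab:dec}
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
\begin{enumerate}
\item For $i=1$ to $m$: if $i>\Delta$, perform $\push(T_{i-\Delta}(\cdot|x_{i-\Delta}),u_{i-\Delta},y_{i-\Delta})$; then output $y_i\leftarrow\pop(q_i,0)$.
\item Remove $c_1$ and output $y_{m+1},\dots,y_{m+\Delta}$.
\item At time $m+\Delta+1$, perform $\push(T_i(\cdot|x_i),u_i,y_i)$ for $i=\max(1,m-\Delta+1)$ to $m$.
\item Remove $c_2$ and output the remaining letters.
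\end{enumerate}
If a step is impossible, stop reading and output a fixed letter from then on.
\end{minipage}}
\end{table}

The decoder uses $T_i(\cdot|x_i)$ only at time $i+\Delta$ or later, when it can find this row from $w_i$. By Lemma~\ref{lem:stack}(a), it passes through the encoder's stacks in reverse order, with $\xi_{L+1}^\infty$ replaced by whatever follows $b$. Hence it recovers the encoder's letters and never reads beyond $b$. It also reads all of $b$, because undoing the operation that removed $\xi_L$ takes the stack down to the end of $b$. (The first pop removes a bit, so if $L=0$ the removal of $c_2$ has this effect.) The code is therefore valid.

\subsection{Redundancy Analysis}

We first bound the loss of the recursion for arbitrary offsets and an arbitrary tail code. The main point is that the encoder rarely runs out of bits. If it did, a short stack would describe a long stretch of the source well, and \eqref{eq:beta} makes this exponentially unlikely.

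\begin{thrm}\label{thm:rec}
Let $T$ be observable with all letters informative. There are constants $K\ge2$, $\eta>0$ and $C$ such that, whenever $k=K\Delta<n$, every tail code and every choice of offsets give
\[
E|b|\le\sum_{i=1}^nE[\log r(x_i,y_i)]+E[Z_*]+2E(Z_*-\eta k)^++C .
\]
Apart from the tail code, encoding and decoding take $O(n)$ operations in the worst case.
\end{thrm}

\begin{proof}
Run the encoder on the finite stack $c_2\xi_1^L$, so that it ends with $b$. Each head letter is popped once with $T_i$ and pushed once with $q_i$. Placing $c_1$ changes $\log[\sigma]$ by $|c_1|$, with error at most $1$. Lemma~\ref{lem:stack}(b) and the rounding bounds give
\begin{equation}\label{eq:length}
|b|\le\sum_{i=1}^n\log r(x_i,y_i)+Z_*+L+C .
\end{equation}
It remains to bound $E[L]$.

Fix an integer $l\ge0$ and run the encoder on $c_2\xi_1^l$. We have $L>l$ exactly when the encoder \emph{stalls}, meaning that some operation needs more bits than the stack holds. Fix one of the $2m$ operations. Let $j$ be the index of the last letter popped before it, with $j=m+1$ for the first operation, and put $t=n-j+1\ge k$. At most $\Delta+1$ operations share a value of $j$. The operation handles a letter of index $i\ge j-1$, so its precision satisfies $2^{2a_i}\le Ct^4$.

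Suppose that the stall occurs at this operation. Record a \emph{snapshot} $s$, consisting of the stack, the at most $\Delta$ letters popped but not yet pushed, and $y_{m+1}^{m+\Delta}$. The stack has fewer than $2a_i$ bits, so there are at most $Ct^4|\Y|^{2\Delta}$ possible snapshots.

For any fixed $s$ and any source sequence, we can start the decoder from $s$ at the corresponding point of its schedule. Together with the letters stored in $s$, this run defines letters $y_j^s,\dots,y_n^s$, where $y_i^s$ is a function of $x_j^{i-1}$. If the run succeeds, it also defines a final stack $\xi^s(x)$. If the encoder really stalls here with snapshot $s$, then reversibility gives $y_j^n=(y_j^s,\dots,y_n^s)$ and $\xi_1^l=\xi^s(x)$.

On that event the current stack $\sigma$ satisfies
\[
0\le\log[\sigma]\le l+|c_1|+|c_2|+\sum_{i=j}^m\log r(x_i,y_i)+C
= l+Z_*+\sum_{i=j}^n\log r(x_i,y_i)+C .
\]
Here we have included $|c_1|$ and the terms $-\log q(y_i)$ of the unpushed letters, even if they have not yet been incurred, which only enlarges the bound. Exponentiating,
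\begin{align*}
E\big[2^{-Z_*/2};\ \text{stall here with snapshot }s\big]
&\le C2^{l/2}E\Big[1\{\xi_1^l=\xi^s(x)\}\prod_{i=j}^n\sqrt{r(x_i,y_i^s)}\Big]\\
&\le C2^{-l/2}\beta^t .
\end{align*}
The last step uses the independence of $\xi$ and $x$. It then applies \eqref{eq:beta} successively to $x_n,\dots,x_j$, which is allowed because $y_i^s$ depends only on earlier samples.

Let $\eta=\log(1/\beta)$, and choose an integer $K\ge2$ with $2|\Y|^2\le\beta^{-K/4}$. Then $(\Delta+1)|\Y|^{2\Delta}\le\beta^{-k/4}$, while $\sum_{t\ge k}t^4\beta^t\le C\beta^{3k/4}$. Summing over snapshots and operations gives
\[
E\big[2^{-Z_*/2};\,L>l\big]\le C2^{-l/2-\eta k/2}.
\]
We now split according to whether $Z_*$ exceeds $\eta k+l/2$, and obtain
\[
\Pr(L>l)\le\Pr\big(2(Z_*-\eta k)>l\big)+C2^{-l/4}.
\]
Summing over $l$ yields $E[L]\le2E(Z_*-\eta k)^++C$. With \eqref{eq:length}, this proves the length bound.

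Each stack operation handles $O(\log n)$ bits. The length of $\sigma''$ takes one of two values determined by $f_y$ and $a$, which can be tabulated for the $O(\log n)$ precisions. So each operation takes constant time, apart from generating or reading new bits. Finally, $L=O(n)$ always. Indeed, start from $c_2\xi_1^L$. Each operation lowers $\log[\sigma]$ by at most a constant, and just before $\xi_L$ is removed the stack has at most $2a_1$ bits.
\end{proof}

Next we choose the offsets and the tail code so that the distortion constraint is met exactly.

\begin{thrm}\label{thm:ach}
For every observable test channel $T$ and all $1\le\Delta\le n$, there is a code with
\[
\frac1n\sum_iE[d(x_i,y_i)]\le D(T),\qquad E|b|\le nI(T)+\half\log\Delta+C .
\]
Encoding and decoding take $O(n)$ operations in the worst case, plus the use of one tail code stored as a table with $2^{O(\Delta)}$ entries. For a test channel that is not observable, the distortion and length bounds hold with $\log n$ in place of $\log\Delta$.
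\end{thrm}

\begin{proof}
We first meet the bounds on average over a random choice of code. Lemma~\ref{lem:tail} with $k=n$ gives a code that ignores the side information and has mean length at most $nI(T)+\half\log n+C$ and mean distortion $D(T)$. This covers channels that are not observable. It also covers the case $n\le K\Delta$.

Suppose that $T$ is observable, all letters are informative, and $k=K\Delta<n$. Draw the tail code from Lemma~\ref{lem:tail}, and draw the offsets independently and uniformly. The offset $u_i$ is independent of the source and of the stack to which it is applied. So, given the source, each head letter has law $T_i(\cdot|x_i)$. The mean distortion is therefore at most $D(T)$, and
\[
\sum_iE[\log r(x_i,y_i)]\le nI(T)+C .
\]
Lemma~\ref{lem:tail} gives $E[Z_*]\le\half\log k+C$. Since $\half\log k\le\eta k+C$, it also gives $E(Z_*-\eta k)^+\le C$. Averaging Theorem~\ref{thm:rec} proves the length bound.

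Now let the uninformative letters have total probability $\gamma>0$ under $q$. With probability $\gamma$, choose the code that sends nothing and repeats a single letter, drawn from $q$ conditioned on these letters. If $\gamma<1$, choose otherwise the random code for $T'=T/(1-\gamma)$, restricted to the informative letters. This channel is observable and has the same ratios $r$, so $I(T)=(1-\gamma)I(T')$. The mixture again has mean distortion at most $D(T)$ and satisfies the length bound.

It remains to remove the shared randomness. Only finitely many codes can be drawn, and the mean pair (distortion, length) lies in the convex hull of their pairs. Lower the length coordinate until it reaches the boundary of this polygon. The resulting point is a mixture of two codes. The encoder chooses between them with a private coin and sends one bit to announce its choice. The bias of the coin can be rounded to $O(\log n)$ bits in favor of the code with less distortion. This costs $O(1)$, since all messages have $O(n)$ bits.
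\end{proof}

Together with the converse in the appendix, this gives the main result.

\begin{corol}\label{cor:main}
For $\Dmin<D<\Dmax$ and $1\le\Delta\le n$,
\[
\rho(n,\Delta)\le\frac12\log\Delta+\frac\kappa2\log\frac n\Delta+C .
\]
Under \eqref{eq:nondeg}, the reverse inequality holds with $-C$ in place of $C$, and in particular:
\begin{enumerate}
\item[(a)] If $w=x$, then $\rho(n,\Delta)=\half\log\Delta+O(1)$. There is a constant $c_0>0$ such that this is attained in $O(n)$ time and $O(n)$ words of storage for all $\Delta\le\max(1,c_0\log n)$.
\item[(b)] If the common part of $x$ and $w$ is constant, for example if $p(x,w)>0$ everywhere, then $\rho(n,\Delta)=\half\log n+O(1)$ at every lag.
\end{enumerate}
\end{corol}

\begin{proof}
Take $T_0$ and $T_1$ from \eqref{eq:kappa}. Use their codes from Theorem~\ref{thm:ach} with probabilities $1-\kappa$ and $\kappa$, and announce the choice with one bit. The reverse inequality is Theorem~\ref{thm:conv}.

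In (a) every channel is observable, so $\kappa=0$, and the table has $O(n)$ bits when $c_0$ is small. In (b) every observable channel has rate zero and distortion at least $\Dmax$. If \eqref{eq:kappa} held with $\alpha<1$, the point $(D(T_0),I(T_0))$ would lie on the supporting line, which \eqref{eq:nondeg} excludes. So $\kappa=1$.
\end{proof}

The codes of Theorem~\ref{thm:ach} are found by random selection. If a loss linear in the lag is acceptable, no selection and no tail table are needed.

\begin{corol}\label{cor:explicit}
Assume \eqref{eq:nondeg}, let $T$ be an observable channel that attains $R(D)$, and let $k=K\Delta<n$. Set all offsets to zero. In the tail, send for each sample the index of a letter maximizing $r(x_i,\cdot)$. The resulting code runs in $O(n)$ time, and if $D'$ is its expected distortion, then $E|b|\le nR(D')+C\Delta$.
\end{corol}

\begin{proof}
Here $r=r_*$ on the letters in use, and they are all informative. Since $\max_yr(x,y)\ge1$, we have $Z_*\le k\lceil\log|\Y|\rceil$. By \eqref{eq:dual} and the supporting line inequality,
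\[
\sum_iE[\log r(x_i,y_i)]=n\big(R(D)+\lambda(D-D')\big)\le nR(D').
\]
Now apply Theorem~\ref{thm:rec}.
\end{proof}

This explicit code operates within $O(\Delta)$ bits of the rate-distortion curve, but we do not claim that $D'=D$.

\section{Concluding Remarks}\label{sec:conc}

Perfect delayed side information does more than simplify lossy compression. It replaces the block length by the lag in the redundancy of variable-length codes. Under \eqref{eq:nondeg}, imperfect side information saves more than a constant only through its common part with the source.

Several questions remain. Our optimal codes use a table exponential in $\Delta$, and removing it for all lags would include the classical case $\Delta=n$. When $R$ is affine on $[D,\Dmax]$, we prove only the upper bound, and it can be loose: already for $\Delta=n$ the coefficient of $\log n$ may then be less than $\half$ \cite{Fan}. A header of $\log n+O(1)$ bits makes our messages prefix-free without side information, but we make no optimality claim for such codes or for fixed-length codes. Finally, our constants depend on $p(x,w)$, so the transition between the two cases of Corollary~\ref{cor:main} as the noise vanishes is not described here.

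\appendix
\section{A Matching Converse}

We use two classical facts.
\begin{itemize}
\item \emph{The Kolmogorov--Rogozin inequality} \cite{Rog}. Suppose that a sum of independent real random variables has $N$ nonconstant terms whose laws come from a fixed finite family. Then it falls in any interval of length one with probability at most $C/\sqrt{1+N}$.
\item \emph{Hoffman's bound} \cite{Hoff}. Suppose that a fixed finite system of linear equations and inequalities is feasible. Then the distance from any point to its solution set is at most a constant times the largest violation at that point.
\end{itemize}

\begin{thrm}\label{thm:conv}
Assume \eqref{eq:nondeg}. For all $1\le\Delta\le n$, every code with expected distortion at most $D$ satisfies
\[
E|b|\ge nR(D)+\frac12\log\Delta+\frac\kappa2\log\frac n\Delta-C .
\]
This remains true if the encoder also observes $w_1^n$.
\end{thrm}

\begin{proof}
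Write $\rho=E|b|-nR(D)$ for the given code. We may assume $\rho\le\half\log n$, since otherwise there is nothing to prove. Call $y$ \emph{active} if $z(y)=1$, and let $J$ be the number of inactive letters in $y_1^n$. Define the backward channel $V(x|y)=p(x)r_*(x,y)/z(y)$, which is everywhere positive, and put
\[
Z_0=|b|-\sum_i\log\frac{V(x_i|y_i)}{p(x_i)},\qquad Z_1=-\sum_i\log z(y_i).
\]
Then $Z_1\ge\gamma J$ for a constant $\gamma>0$. By \eqref{eq:dual},
\begin{equation}\label{eq:budget}
E[Z_0]+E[Z_1]+\lambda\Big(nD-\sum_iE[d(x_i,y_i)]\Big)=\rho .
\end{equation}

\medskip\noindent\emph{Step 1: a second law.}
Let $\nu$ be the true law of $(b,x_1^n,w_1^n)$. Define another law $\mu$ as follows. Feed the decoder a stream of fair bits. After it outputs $y_i$, draw $x_i$ from $V(\cdot|y_i)$ and $w_i$ from $p(\cdot|x_i)$. Let $b$ be the bits it reads. This is well defined because $\Delta\ge1$. On the triples that can occur in this experiment, which include those in the support of $\nu$,
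\begin{equation}\label{eq:mu}
\mu(b,x_1^n,w_1^n)=2^{-|b|}\prod_iV(x_i|y_i)p(w_i|x_i)=2^{-Z_0}p(x_1^n,w_1^n).
\end{equation}
On the other hand, $\nu(b,x_1^n,w_1^n)\le p(x_1^n,w_1^n)$, whether or not the encoder sees $w_1^n$. Hence
\begin{equation}\label{eq:com}
\nu\le2^{Z_0}\mu,\qquad 0\le\mathrm{KL}(\nu\|\mu)\le E[Z_0].
\end{equation}
All three terms on the left of \eqref{eq:budget} are thus nonnegative, and each is at most $\rho$.

\medskip\noindent\emph{Step 2: the cost of uncertain terms.}
Call a pair $(y,w)$ \emph{ambiguous} if $r_*(\cdot,y)$ is not constant on $\{x:p(x,w)>0\}$. Let $A$ be the number of $i\le n$ for which $(y_i,w_i)$ is ambiguous. Let $N$ be the number of such $i\le n-\Delta$, plus the number of $i>n-\Delta$ with $y_i$ active. Each of the last $\Delta$ positions is counted in $N$ or in $J$, so
\begin{equation}\label{eq:count}
N+J\ge\max(\Delta,A).
\end{equation}

The decoder's view $(b,w_1^{n-\Delta})$ determines $y_1^n$ and $N$. By \eqref{eq:mu}, given this view the $x_i$ are independent under $\mu$. Their laws are proportional to $V(x|y_i)p(w_i|x)$ for $i\le n-\Delta$, and equal to $V(x|y_i)$ for later $i$. Each position counted in $N$ contributes a nonconstant term to $Z_0$. For the last $\Delta$ positions this is where \eqref{eq:nondeg} is used: an active letter with constant $r_*(\cdot,y)$ would have $r_*(\cdot,y)\equiv1$.

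Put $Z'=Z_0-\half\log(1+N)$. For every integer $j$, \eqref{eq:com} and the Kolmogorov--Rogozin inequality, applied given the view, yield
\[
\nu(j\le Z'<j+1)\le2^{j+1}E_\mu\big[\sqrt{1+N}\,;\ j\le Z'<j+1\big]\le C2^j .
\]
Summing over negative $j$ gives $E[Z']\ge-C$. Moreover $\gamma J\ge\half\log(1+J)-C$ and $(1+N)(1+J)\ge N+J$. So \eqref{eq:budget} and \eqref{eq:count} give
\begin{equation}\label{eq:lower}
\rho\ge\half E[\log\max(\Delta,A)]-C .
\end{equation}
This already proves the theorem when $\kappa=0$.

\medskip\noindent\emph{Step 3: the reconstruction has a nearly optimal type.}
Let $\varepsilon=\sqrt{\log(2n)/n}$, and let $\tau$ be the empirical distribution of $y_1^n$. For a fixed function $f(x,y,w)$, put
\[
\bar f(y)=\sum_{x,w}V(x|y)p(w|x)f(x,y,w),\qquad
M=\sum_i\big(f(x_i,y_i,w_i)-\bar f(y_i)\big).
\]
Under $\mu$, the terms of $M$ are bounded martingale differences. Hoeffding's lemma gives $E_\mu[e^{\varepsilon|M|}]\le2e^{Cn\varepsilon^2}$. The variational inequality for relative entropy, with \eqref{eq:com}, then gives $\varepsilon E|M|\le(\rho+1)\ln2+Cn\varepsilon^2$ under the true law. Therefore
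\begin{equation}\label{eq:conc}
E\Big|\frac1n\sum_if(x_i,y_i,w_i)-\langle\tau,\bar f\rangle\Big|\le C\varepsilon .
\end{equation}

Apply this with $f$ the indicator of a source letter $x$. The empirical frequency of $x$ differs from $p(x)$ by at most $\varepsilon$ in expectation. Also $V(x|y)=p(x)r_*(x,y)$ for active $y$, and $E[J]/n\le C\varepsilon$. Hence
\[
E\Big|\sum_y\tau(y)r_*(x,y)-1\Big|\le C\varepsilon\qquad\text{for every }x .
\]
By Hoffman's bound, the point $q\in\Q$ nearest to $\tau$ satisfies $E\|q-\tau\|\le C\varepsilon$.

Next take $f=d$. For $q\in\Q$ we have $\langle q,\bar d\rangle=D(T_q)$. By \eqref{eq:budget}, the code's distortion is within $\rho/(\lambda n)$ of $D$. So
\begin{equation}\label{eq:dist}
\big|E[D(T_q)]-D\big|\le C\varepsilon .
\end{equation}
Finally, take $f$ to be the indicator that $(y,w)$ is ambiguous, and write $\phi=\bar f$. Then
\begin{equation}\label{eq:amb}
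E\big|A/n-\langle q,\phi\rangle\big|\le C\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 4: identifying $\kappa$.}
Call a vertex $v$ of $\Q$ \emph{hidden} if $\langle v,\phi\rangle>0$. If $v$ is not hidden, no letter in its support belongs to an ambiguous pair, so $T_v$ is observable. Choose a constant $B\ge1$ with $B\langle v,\phi\rangle\ge1$ for every hidden vertex. Write the random point $q$ as a convex combination $\sum_v\omega_vv$ of the vertices. Its total weight $\alpha$ on hidden vertices is at most $\min(1,B\langle q,\phi\rangle)$. By \eqref{eq:amb},
\[
E[\alpha]\le E[\min(1,BA/n)]+C\varepsilon .
\]

By \eqref{eq:dist}, the mean weights $E[\omega_v]$ form a probability vector that satisfies the equation $\sum_v\omega_vD(T_v)=D$ to within $C\varepsilon$. Some probability vector satisfies it exactly, because an optimal channel at $D$ has the form $T_q$. By Hoffman's bound, there is an exact solution within $C\varepsilon$ of the mean weights. Group its hidden vertices into a channel $T_1$ and the others into an observable channel $T_0$, choosing a channel arbitrarily if its group has weight zero. Both $D(T_q)$ and $I(T_q)$ are affine on $\Q$, and these points lie on the supporting line, so \eqref{eq:kappa} holds. Therefore $\kappa\le E[\alpha]+C\varepsilon$, and
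\begin{equation}\label{eq:kap}
E[\min(1,BA/n)]\ge\kappa-C\varepsilon .
\end{equation}

To finish, let $s=\min(1,BA/n)$. Bernoulli's inequality gives
\[
\Delta(n/\Delta)^s\le\Delta+sn\le(1+B)\max(\Delta,A).
\]
Take logarithms and expectations, and use \eqref{eq:lower} and \eqref{eq:kap}. The result is
\[
\rho\ge\half\log\Delta+\half(\kappa-C\varepsilon)\log(n/\Delta)-C .
\]
Since $\varepsilon\log n$ is bounded, the theorem follows.
\end{proof}

\end{document}
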